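# Pairwise Distances Prove, to Within 3 dB, Every Limit on Lossy Compression That Samples Can Prove

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained codec shows that some rate is achievable. To show that it is nearly optimal, one needs a lower bound on the rate–distortion function. Yang & Mandt (2022) computed such bounds from samples, found them tight only at low intrinsic dimension, and left open whether one can do better. We determine, for every source, the largest distribution-free lower bound that $N$ samples support, up to a constant number of nats and a factor two in distortion. It is the rate–distortion function of a codec that may send any input exactly for $2\ln N$ nats. The existing bound stops at the same curve with $\ln N$. Ours uses pairwise distances, needs no search over reproductions, and covers squared error and every metric. The factor two is unavoidable for metrics and disappears under perfect realism. It is also the exact threshold for certifying the error of $M$-word codebooks from $O(\sqrt M)$ samples. For a $d$-dimensional Gaussian, certifying the rate $R$ to a small error per dimension takes $\exp(R/2+\Theta(d))$ samples, so no algorithm escapes the dependence on dimension.

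## 1 Introduction

Learned compressors and variational autoencoders (VAEs) are compared by their rate–distortion curves. Every such curve lies above the rate–distortion function $R(D)$ of the data (Alemi et al., 2018). Training gives upper bounds on $R(D)$. Only a lower bound can say that no future architecture will do much better, and that bound has to be computed from samples.

Yang & Mandt (2022) built such a bound from the dual formula of Csiszár (1974). It requires a global maximization over reproductions, which confines it in practice to squared error. It was tight only on sources of low intrinsic dimension. They closed by asking for a better understanding of the lower-bound problem. Is the looseness a defect of the method, or of the evidence that samples contain?

We answer with two ideas that have parallels in the study of VAE codebooks by Hayashi (2026). The first is to build a twin that matches everything observed and differs in the quantity of interest. Our twin replaces the expensive part of the source by $N^2$ random atoms. A sample of size $N$ cannot reliably detect the change, and a codec for the twin names any of those atoms in $2\ln N$ nats. This limits every valid lower bound (Theorem 1).

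The second idea is to read the rate as a budget that limits how far agreement can fall when the sampling law changes. Draw two inputs that share a code. A good codec makes them close, and its rate bounds the divergence between this pair and an independent pair. Close pairs therefore cannot be too rare among independent samples. When they are rare, no good codec exists (Theorem 2). This argument never compresses the sample itself, so it avoids the obstacle behind Hayashi's dataset floor: a code carries at most $\ln N$ nats about $N$ points.

**Contributions.**

- We bound, source by source, what any distribution-free method can certify, and we locate the existing bound below that limit (Theorem 1).
- We give a certificate that reaches the limit up to 3 dB. With $k$-tuples in place of pairs, the factor two falls to $1+O(\ln k/k)$ at a smaller reach (Theorem 2).
- We show that the factor two is necessary for metrics, absent under perfect realism, and removable in $\mathbb R^d$ with more samples (Theorem 3). For fixed-size codebooks it is a sharp threshold (Theorem 4).
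- We derive a dimension floor for every source and evaluate it for Gaussians (Corollary 1).

## 2 Setup: one source, one escape symbol

A *source* is a probability law $P$ on a complete separable metric space $\mathcal X$, which also holds the reproductions. The distortion $\rho$ is either the metric or, when $\mathcal X$ is a Hilbert space, the squared distance. In both cases, independent copies $X,X'$ satisfy

$$\mathbb E\rho(X,X')\le 2\,\mathbb E\rho(X,y)\qquad\text{for every }y\in\mathcal X. \tag{1}$$

For $D>0$, let $R(D)=\inf\{I(X;Y):X\sim P,\ \mathbb E\rho(X,Y)\le D\}$. We write $R(Q,D)$ when the source is $Q$.

*Notation.* Information is in nats, and $\ln_+=\max(\ln,0)$. The sample $X_1,\dots,X_N$ is i.i.d., with $N\ge2$. We fix $\delta\in(0,1/4]$. Unless stated otherwise, constants $C$ depend only on $\delta$ and on the tuple size $k$, and may change between lines.

**Definition 1 (Certifiable value).** A statistic $L$ of the sample is *licensed* for a functional $F$ if $Q^N(L>F(Q))\le\delta$ for every source $Q$. The *certifiable value* of $F$ at $P$ is

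$$\mathrm{Cert}_N F=\sup\{r:\ P^N(L\ge r)\ge1-\delta\ \text{ for some licensed }L\}.$$

The word "licensed" follows Hayashi (2026).

**Definition 2 (Escape curve).** Add a reproduction symbol $*$ with $\rho(x,*)=0$ for all $x$. For $T\ge1$, the *cost* of a channel is $I(X;Y)+\Pr(Y=*)\ln T$. The *escape curve* $R^{[T]}(D)$ is the infimum of the cost over channels with distortion at most $D$.

The escape curve is convex and non-increasing in $D$, and it is at most $\min\{R(D),\ln T\}$. Escaping independently with probability $1-1/\theta$ gives

$$R^{[T]}(D)\le\tfrac1\theta R(\theta D)+\bigl(1-\tfrac1\theta\bigr)\ln T\qquad(\theta\ge1). \tag{2}$$

**Scope.** A licensed statistic must be valid for all sources, but the one that is tight at $P$ may use a hint chosen for $P$. In Theorem 2 the hint is a dual function of the kind Yang & Mandt train. A wrong hint weakens the bound and never invalidates it. We do not bound the cost of finding a good hint. Our impossibility results hold with or without hints.

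## 3 Invisibility

> **Theorem 1 (Invisibility).** Fix any source and any $D>0$.
>
> **(I) Every licensed bound.** $\ \mathrm{Cert}_NR(D)\le R^{[N^2]}(D)+\ln2$.
>
> **(II) The existing bound.** For every $s\ge0$ and every $u>0$ with $\ln u$ integrable,
> $$\mathbb E\ln u(X)-sD-\ln\mathbb E\sup_y\frac1N\sum_{i=1}^Nu(X_i)e^{-s\rho(X_i,y)}\ \le\ R^{[N]}(D).$$

The left side of (II) is the bound of Yang & Mandt at batch size $N$, with its expectations and its maximization evaluated exactly.

**The resampled witness.** Take a nearly optimal channel with escapes. Keep the part of the source that it compresses, and replace the part that escapes by $N^2$ draws from that part. Unless the sample uses one of these draws twice, it has the law of a sample from $P$. Resampling the whole source is the argument of McAllester & Stratos (2020), and it gives only the flat ceiling $2\ln N$. Resampling part of it tilts the ceiling, as in (2), so that it can bind at rates far below $\ln N$. Appendix A gives the proofs.

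## 4 Certification from pairs

Fix $2\le k\le N$ and put

$$T_k=N^{k/(k-1)},\qquad a_k=1+\frac1{k-1}\sum_{j=1}^{k-1}\frac1j .$$

Thus $T_2=N^2$ and $a_2=2$. Before seeing the sample, choose $s\ge0$ and a measurable $u:\mathcal X\to[1,T_k]$. Let $\bar\rho$ be the average of $\rho$ over the pairs in a $k$-tuple, and define

$$h(x_1,\dots,x_k)=\exp\Bigl\{(k-1)\Bigl[\frac1k\sum_{i=1}^k\ln u(x_i)-\frac{a_ks}2\,\bar\rho\Bigr]\Bigr\}.$$

For any symmetric kernel $h$, write $\hat h$ for its average over the $k$-subsets of the sample. The certificate is

$$L_k=\frac1N\sum_{i=1}^N\ln u(X_i)-a_ksD-\frac{\ln_+\hat h}{k-1}-C .$$

> **Theorem 2 (Certification).**
>
> **(a) Soundness.** For a suitable $C$, the statistic $L_k$ is licensed for $R(D)$, whatever $s$ and $u$ are.
>
> **(b) Pairs.** For every source,
> $$R^{[N^2]}(2D)-C\ \le\ \mathrm{Cert}_NR(D)\ \le\ R^{[N^2]}(D)+\ln2,$$
> and $L_2$ attains the lower bound for some $(s,u)$.
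>
> **(c) Tuples.** Under squared error, for every source and every $k$, some $(s,u)$ gives $L_k\ge R^{[T_k]}(a_kD)-C$ with probability at least $1-\delta$.

*Proof.* Appendix B.

By (b), whatever any method certifies at distortion $2D$, pairs certify at distortion $D$, up to a constant. The constants depend on neither the dimension nor the source. By (c), for any allowed factor $1+\varepsilon$ in distortion, the effective sample size $T_k$ exceeds $N$ by a power of $N$.

> **Protocol: Certify-from-Pairs.**
> **(1)** Fix $s\ge0$ and $1\le u\le N^2$, using a pretrained model or separate data.
> **(2)** Average $\sqrt{u(X_i)u(X_j)}\,e^{-s\rho(X_i,X_j)}$ over all pairs $i<j$ to get $\hat h$.
> **(3)** Report $\frac1N\sum_i\ln u(X_i)-2sD-\ln_+\hat h-C$.

The protocol needs $N$ evaluations of $u$ and $\binom N2$ distances.

## 5 The price of certification

Theorem 2(b) gives up a factor two in distortion. This section asks when that price must be paid.

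Let $S(D)$ be the rate–distortion function under *perfect realism*, where $Y$ must have the same law as $X$ (Blau & Michaeli, 2019). Define $S^{[T]}$ as in Definition 2, over channels for which $X$ and $Y$ have the same law on the event $\{Y\ne*\}$.

> **Theorem 3 (The factor two).**
>
> **(a) No price under perfect realism.** For every source,
> $$\bigl|\mathrm{Cert}_NS(D)-S^{[N^2]}(D)\bigr|\le C.$$
>
> **(b) Paying in samples.** For squared error on $\mathbb R^d$, let $0<\eta\le\frac12$ and suppose $T=N^2(2\eta)^{d/2}\ge1$. For every source,
> $$\mathrm{Cert}_NR(D)\ge R^{[T]}(D)-\eta d-C.$$
>
> **(c) Full price for metrics.** For every $N$ there is a source on a finite metric space with $\mathrm{Cert}_NR(1)=0$, while $R^{[N^2]}(D)\ge(2-D)\ln N-\ln2$ for all $D>0$.

By (c), no factor below two works in Theorem 2(b).

The same factor is a threshold under squared error once the codebook size is fixed. Let $\Delta(M)$ be the least mean squared error of an $M$-word codebook, that is, the optimal $M$-means cost. In the next theorem all sources, including those in Definition 1, lie in the unit ball of $\ell^2$.

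> **Theorem 4 (Codebooks).**
>
> **(a)** For every $\varepsilon>0$ there is an integer $C=C(\varepsilon,\delta)$ such that, for every source, every $M$ and every $N\ge C\sqrt M$,
> $$\mathrm{Cert}_N\Delta(M)\ge\tfrac12\Delta(CM)-\varepsilon.$$
>
> **(b)** For every $c\in[1,2)$ there is $\varepsilon>0$ such that, for infinitely many $M$, some source satisfies
> $$\mathrm{Cert}_N\Delta(M)\le\tfrac1c\Delta\bigl(\lfloor M^{1+\varepsilon}\rfloor\bigr)-\varepsilon\qquad\text{for all }N\le M^{1/2+\varepsilon}.$$

In (a) the empirical $M$-means cost is zero whenever $N\le M$, yet the sample proves a lower bound on the true cost. In (b) the twin hides $M$ clusters. The sample contains many pairs from a common cluster, but their number is smaller than the fluctuation in the number of pairs that are equally close by chance. Appendices C and D contain the proofs.

## 6 The dimension floor, computed

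> **Corollary 1 (Dimension floor).**
>
> **(a) Every source.** If $R(D)<\infty$ and $\mathrm{Cert}_NR(D)\ge R(D)-\varepsilon$, then
> $$\ln N\ge\tfrac12R(D)+\tfrac12\bigl[R(D)-R(2D)\bigr]-\varepsilon-\ln2 .$$
>
> In (b) and (c), let $P=\mathcal N(0,I_d/d)$ with squared error and $0<D<1$, so that $R(D)=\frac d2\ln\frac1D$.
>
> **(b) High dimension.** $\bigl|\mathrm{Cert}_NR(D)-2(1-D)\ln N\bigr|\le C+4(\ln N)^2/d$.
>
> **(c) Sample size.** Let $0<\eta\le1$ with $(1+\sqrt\eta)D\le1$, and let $d\ge d_0(\eta,\delta)$. To have $\mathrm{Cert}_NR(D)\ge R(D)-\eta d$,
> - it is necessary that $\ln N\ge\frac12R(D)+(\frac14-3\sqrt\eta)\,d$;
> - it is sufficient that $\ln N\ge\frac12R(D)+\frac d4\ln\frac e\eta$.

*Proof.* Appendix E.

The bracket in (a) measures intrinsic dimension at scale $D$. For the Gaussian with $D\le\frac12$ it equals $\frac d2\ln2$. Tight certification therefore needs a sample exponential in the intrinsic dimension, whatever the algorithm.

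In (b), once $d\ge(\ln N)^2$, the certifiable curve is determined up to a constant, with no loss in distortion. The protocol attains it with the constant hint $u\equiv N^2$. By Theorem 1(II) and (2), the existing bound is at most $(1-D)\ln N$, which is half as much.

## 7 Related work

The closest work is Yang & Mandt (2022), whose dual function we reuse. Their bound, like that of Lastras (2019), applies rate–distortion duality (Csiszár, 1974) to an empirical law. Plug-in and neural estimators (Harrison & Kontoyiannis, 2008; Lei et al., 2022; Yang et al., 2023) give estimates or upper bounds. Shannon-type lower bounds for general sources (Riegler et al., 2018) assume regularity that Definition 1 does not grant.

McAllester & Stratos (2020) proved a ceiling of $2\ln N+O(1)$ for lower bounds on the mutual information of observed pairs. Song & Ermon (2020) gave a contrastive bound that can exceed the logarithm of the number of negatives. In our problem no pair $(X,Y)$ is observed, and all channels must be excluded at once. The use of $\mathbb Ee^{-\imath}\le1$ to control an information density $\imath$ comes from Hayashi (2026), who applies similar twin and budget viewpoints to one given VAE.

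Collision counting is standard in distribution testing (Goldreich & Ron, 2000). Chiesa & Gur (2018) verify properties of a law on $K$ points from $O(\sqrt K)$ samples and an untrusted hint. Our sample sizes depend on the rate–distortion curve, and the alphabet may be infinite. A factor two also appears in the price of realism (Blau & Michaeli, 2019) and in testing metric clusterings (Alon et al., 2003). Theorem 2(c) combines the sample-mean identity of Inaba et al. (1994) with a chain rule in the style of correlation rounding (Raghavendra & Tan, 2012). The radius function in Theorem 4(a) is the one behind the distance to a measure (Chazal et al., 2011).

## 8 Conclusion

Up to 3 dB and a constant, $N$ samples certify the escape curve at $2\ln N$ nats and nothing more. Part of the looseness of the existing bound is a defect of the method, since pairs square the effective sample size. The exponential dependence on dimension belongs to the evidence.

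One case remains open. For variable-rate coding under squared error, we do not know whether the factor two in Theorem 2(b) can be removed with no dependence on dimension. We have not optimized the constants or run experiments.

## A Proofs for Theorem 1

### A.1 Twins and duality

**Lemma 1 (Twins).** Let $Q$ be a random source with $F(Q)\le r$ always and $\mathrm{TV}(P^N,\mathbb EQ^N)<\frac12$. Then $\mathrm{Cert}_NF\le r$ at $P$.

*Proof.* A licensed $L$ has $\mathbb EQ^N(L>r)\le\delta$. Hence $P^N(L>r)<\delta+\frac12\le1-\delta$. ∎

The next lemma is Csiszár's duality, adapted to escapes.

**Lemma 2 (Duality).** Write $c(u,s)=\sup_{y\in\mathcal X}\mathbb E[u(X)e^{-s\rho(X,y)}]$.

(i) Let $\ln u$ be bounded below, $s\ge0$ and $c(u,s)\le c$. Every channel with finite distortion and no escapes satisfies
$$I(X;Y)+s\,\mathbb E\rho\ge\mathbb E\ln u-\ln c.$$
If also $u\le T$ and $c\ge1$, then $R^{[T]}(D)\ge\mathbb E\ln u-sD-\ln c$.

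(ii) If $R^{[T]}(D)>0$, there are $s>0$ and $1\le u\le T$ with $c(u,s)\le3$ and $\mathbb E\ln u-sD\ge R^{[T]}(D)-\ln2$.

*Proof.* (i) Apply the Donsker–Varadhan inequality $I(X;Y)\ge\mathbb Ef-\ln\mathbb E_{P_X\otimes P_Y}e^f$ to $f=\ln u(x)-s\rho(x,y)-\mathbf 1\{y=*\}\ln T$.

(ii) Let $-s$ be a subgradient of $R^{[T]}$ at $D$. Output a fixed point inside a large ball and escape outside it. This shows that $R^{[T]}(D')\to0$ as $D'\to\infty$, so $s>0$. Every channel with finite distortion satisfies

$$\text{cost}+s\,\mathbb E\rho\ge R^{[T]}(D)+sD. \tag{3}$$

For a finitely supported law $\nu$, put
$$G_\nu(x)=T^{-1}+\int e^{-s\rho(x,y)}\nu(dy),\qquad J(\nu)=\mathbb E\ln G_\nu(X)\le\ln2.$$
Consider the channel that outputs $y$ with weight $e^{-s\rho(x,y)}\nu(dy)/G_\nu(x)$ and escapes otherwise. Its distortion is finite. Its mutual information is at most its mean divergence from $(\nu+\delta_*)/2$, which gives $\text{cost}+s\,\mathbb E\rho\le\ln2-J(\nu)$. By (3), the function $u_0=1/G_\nu\le T$ satisfies $\mathbb E\ln u_0-sD\ge R^{[T]}(D)-\ln2$.

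Let $t=1/(2T^2)$, and choose $\nu$ with $J(\nu)$ within $t/2$ of the supremum. For any $y$,

$$G_{(1-t)\nu+t\delta_y}\ge G_\nu\cdot\bigl[1+t\,(u_0e^{-s\rho(\cdot,y)}-1)\bigr].$$

Since $\ln(1+z)\ge z-z^2$ for $z\ge-\frac12$, we get $t/2\ge t\,(\mathbb E[u_0e^{-s\rho(X,y)}]-1)-t^2T^2$. Thus $c(u_0,s)\le2$. Take $u=\max(u_0,1)$. ∎

### A.2 Part (I)

Take a channel with escapes and distortion at most $D$. Let $p=\Pr(Y=*)$, and write $P=(1-p)P_0+pP_*$ according to whether $Y=*$. If $p=0$, take $P_*=P$. Draw $Z_1,\dots,Z_{N^2}$ independently from $P_*$ and set

$$Q=(1-p)P_0+\frac p{N^2}\sum_t\delta_{Z_t}.$$

Generate each sample from $Q$ using an escape flag and a uniform index $t$. Given that the $N$ indices are distinct, the sample has law $P^N$ after averaging over the $Z_t$. Hence $\mathrm{TV}(P^N,\mathbb EQ^N)\le\binom N2/N^2<\frac12$.

To compress $Q$, let $B$ be the flag. When it is off, use the original joint law conditioned on $Y\ne*$. When it is on, reproduce the input exactly. The distortion is unchanged, and the mutual information is at most

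$$H(B)+(1-p)\,I(X;Y\mid Y\ne*)+p\ln N^2\ \le\ \ln2+I(X;Y)+p\ln N^2 .$$

Apply Lemma 1 and take the infimum over channels. ∎

### A.3 Part (II)

Take a channel $W$ with escapes, distortion at most $D$ and output law $P_Y$. Apply it to the empirical law of the sample, and replace each $*$ by the input. Let $\hat p$ and $\hat D$ be the empirical escape probability and distortion. The mutual information is at most

$$\hat I=\frac1N\sum_i\mathrm{KL}\bigl(W(\cdot\mid X_i)\,\Vert\,P_Y\bigr)+\hat p\ln N .$$

Lemma 2(i), applied to the empirical law, gives

$$\frac1N\sum_i\ln u(X_i)-\ln\sup_y\frac1N\sum_iu(X_i)e^{-s\rho(X_i,y)}\le\hat I+s\hat D .$$

The right side has mean at most $\text{cost}+sD$, with $T=N$. Take expectations, apply Jensen's inequality to the logarithm, and minimize over $W$. ∎

## B Proof of Theorem 2

Two elementary facts are used repeatedly. Each holds with probability at least $1-\delta/2$.

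- **(F1)** If $|f|\le2\ln N$, the sample mean of $f$ is within $C$ of its expectation. This is Chebyshev's inequality.
- **(F2)** For a kernel $h\ge0$, $\ln_+\hat h\le\ln_+\mathbb Eh+\ln(2/\delta)$. This is Markov's inequality.

### B.1 A divergence budget forces tuples to appear

For a symmetric $g\ge0$ on $\mathcal X^k$, let $g_j$ be its integral under $Q$ over all but the first $j$ arguments.

**Lemma 3 (Counting).** If $m=\mathbb E_{Q^k}g\in(0,\infty)$, then

$$Q^N(\hat g<m/2)\le\frac{4k^{2k}}m\sum_{j=1}^k\frac{\|g_j\|_\infty}{N^j}.$$

*Proof.* We follow the variance calculation of Hoeffding (1948). Two independent uniform $k$-subsets share exactly $j$ indices with probability at most $\binom kj(k/N)^j\le k^{2k}N^{-j}$. The covariance of the corresponding terms is zero for $j=0$. Otherwise it is at most $\mathbb Eg_j^2\le m\|g_j\|_\infty$. Apply Chebyshev's inequality. ∎

**Lemma 4 (Budget).** Let $0<h\le N^k$ be symmetric. Let $\Pi$ be a law with a symmetric density $\ell$ relative to $Q^k$, and suppose

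$$\ell_j\le(2\ln N)^kN^{\,j-1/(k-1)}\qquad(1\le j<k). \tag{4}$$

Then, with $Q^N$-probability at least $1-\delta/2$,
$$\ln_+\hat h\ge\mathbb E_\Pi\ln(h/\ell)-C .$$
For $k=2$, condition (4) holds whenever both marginals of $\Pi$ equal $Q$.

*Proof.* Let $W=\ln(h/\ell)$, $\gamma=\mathbb E_\Pi W$ and $A=k\ln N$. We have $\gamma\le A$. By enlarging $C$, we may assume that $\gamma$ and $N$ exceed any given constants.

Put $V=\max(-\ln\ell,0)$. Then $W\le A+V$ and $\mathbb E_\Pi V\le\mathbb E_\Pi\ell^{-1}\le1$. Let
$$B=Ae^\gamma,\qquad g=\min(h,B\ell),\qquad m=\mathbb E_{Q^k}g=\mathbb E_\Pi\min(e^W,B).$$
Since $W\le\min(W,\ln B)+A\,\mathbf 1\{e^W>B\}+V$, the inequalities of Jensen and Markov give

$$\gamma\le\ln m+me^{-\gamma}+1 .$$

This forces $m\ge e^{\gamma-2}$, so $B/m\le e^2A$.

Now $g_k\le N^k$ and $g_j\le B\ell_j$. By Lemma 3,

$$Q^N(\hat g<m/2)\le4k^{2k}\Bigl[e^{2-\gamma}+ke^2A\,(2\ln N)^kN^{-1/(k-1)}\Bigr].$$

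This is at most $\delta/2$ for large $\gamma$ and $N$. Outside that event, $\hat h\ge\hat g\ge e^{\gamma-3}$. ∎

### B.2 (a): soundness

Write $T=T_k$, $\tau=\ln T\in[1,2\ln N]$ and $\sigma=a_ks$. Note that $h\le T^{k-1}=N^k$.

Let $R(Q,D)<\infty$. Choose a channel with distortion at most $D$ and $I(X;Y)\le R(Q,D)+1$, and let $\imath$ be its information density. Put

$$G=\ln u(X)-\sigma\rho(X,Y)-\imath(X,Y),\qquad\Gamma=\mathbb EG .$$

Then $\mathbb E\ln u-\sigma D\le R(Q,D)+1+\Gamma$. By (F1), it suffices to show that $\ln_+\hat h\ge(k-1)\Gamma-C$ with probability at least $1-\delta/2$. We may assume $\Gamma\ge4$.

*Step 1: discard the expensive part of the channel.* We have $G\le\tau+\max(-\imath,0)$ and $\mathbb E\max(-\imath,0)\le\mathbb Ee^{-\imath}\le1$. Define

$$\mathcal A=\{G\ge0\},\qquad\mathcal E=\mathcal A\cap\{\Pr(\mathcal A\mid Y)\ge1/\tau\},\qquad q=\Pr(\mathcal E).$$

Since $\Pr(\mathcal A\setminus\mathcal E)\le1/\tau$,

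$$2\le\Gamma-2\le\mathbb E[G;\mathcal E]\le q\tau+1 .$$

In particular $q\ge1/\tau$. Let $\mu$ be the law of $(X,Y)$ given $\mathcal E$. On $\mathcal A$ we have $\imath\le\tau$. Therefore

$$\frac{d\mu_X}{dQ}\le\frac1q\le\tau,\qquad\frac{d\mu(\cdot\mid y)}{dQ}=\frac{e^{\imath}\mathbf 1_{\mathcal A}}{\Pr(\mathcal A\mid y)}\le\tau T .$$

*Step 2: draw $k$ inputs that share a code.* Draw $Y\sim\mu_Y$, and then draw $k$ inputs independently from $\mu(\cdot\mid Y)$. Let $\Pi$ be their law and $\ell$ its density. By Step 1, $\ell_j\le\tau^jT^{j-1}$. For $j<k$ we have $T^{j-1}\le N^{j-1/(k-1)}$, so (4) holds.

*Step 3: spend the budget.* The chain rule and convexity of divergence give

$$\mathbb E_\Pi\ln\ell\le\mathrm{KL}(\mu_X\Vert Q)+(k-1)\,\mathbb E_\mu\mathrm{KL}\bigl(\mu(\cdot\mid Y)\Vert Q\bigr).$$

The first divergence is at most $\ln(1/q)$. The averaged divergence is at most $\mathrm{KL}(\mu\Vert Q\otimes P_Y)=\mathbb E_\mu\imath+\ln(1/q)$.

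Applying (1) conditionally on $Y$ gives $\mathbb E_\Pi\ln h\ge(k-1)\,\mathbb E_\mu[\ln u-\sigma\rho]$. Hence

$$\mathbb E_\Pi\ln\frac h\ell\ \ge\ (k-1)\frac{\Gamma-2}q-k\ln\frac1q\ \ge\ (k-1)(\Gamma-2).$$

The last step uses $\Gamma-2\ge2$ and $1/q-1\ge\ln(1/q)$. Lemma 4 finishes the proof. ∎

### B.3 (b) and (c): tightness

If $R^{[T]}(a_kD)=0$, take $s=0$ and $u=1$. Otherwise take $(s,u)$ from Lemma 2(ii) at distortion $a_kD$. By (F1) and (F2), it suffices to show $\mathbb E_{P^k}h\le3^{k-1}$.

For $k=2$, this follows from $h\le\frac12\bigl(u(x)+u(x')\bigr)e^{-s\rho(x,x')}$.

For squared error and general $k$, let $\bar x_j$ be the mean of $x_1,\dots,x_j$, and put

$$f(x_1,\dots,x_k)=\prod_{j=1}^{k-1}u(x_{j+1})\,e^{-s\|x_{j+1}-\bar x_j\|^2}.$$

Integrating out $x_k,\dots,x_2$ in turn gives $\mathbb E_{P^k}f\le3^{k-1}$. Next use the identity

$$\|x_{j+1}-\bar x_j\|^2=\frac1j\sum_{i\le j}\|x_{j+1}-x_i\|^2-\frac1{2j^2}\sum_{i,i'\le j}\|x_i-x_{i'}\|^2 .$$

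Its average over all orderings of the tuple is $\frac12(1+1/j)\bar\rho$. So $\ln h$ is the average of $\ln f$ over orderings. By the arithmetic–geometric mean inequality, $\mathbb Eh\le\mathbb Ef$.

The upper bound in (b) is Theorem 1(I). ∎

## C Proofs for Theorem 3

### C.1 (a): perfect realism

*Upper bound.* Run Appendix A.2 on a channel that is admissible for $S^{[N^2]}$. The codec built there for $Q$ has output law $Q$. Hence $\mathrm{Cert}_NS(D)\le S^{[N^2]}(D)+\ln2$.

*Soundness.* For $|f|\le\ln N$ and $s\ge0$, put $h(x,x')=e^{f(x)+f(x')-s\rho(x,x')}$ and

$$L=\frac2N\sum_if(X_i)-sD-\ln_+\hat h-C .$$

Let $\Pi$ couple $Q$ with itself, with distortion at most $D$ and information at most $S(Q,D)+1<\infty$. By convexity we may take $\Pi$ symmetric. Then $\mathbb E_\Pi\ln(h/\ell)\ge2\mathbb E_Qf-sD-S(Q,D)-1$. By Lemma 4 and (F1), $L$ is licensed.

*Tightness.* Assume $S^{[N^2]}(D)>0$, and let $-s$ be a subgradient of this convex curve at $D$. The curve tends to zero: escape outside a large ball, and inside it output an independent draw conditioned on the ball. So $s>0$.

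Maximize $2\mathbb E_Pf-\mathbb E_{P^2}h$ over $|f|\le\ln N$. This is a continuous concave functional on a closed bounded convex subset of $L^2(P)$, so a maximizer exists. Its gradient is $2(1-w)$, where $w(x)=\mathbb Eh(x,X')$. Almost everywhere, optimality gives $w\ge1$ where $f<\ln N$, and $w\le1$ where $f>-\ln N$. Where $f=-\ln N$ we have $h\le1$, so $w\le1$ there too. Thus $w\le1$, and $w<1$ only where $f=\ln N$.

Consider the channel with weights $h(x,y)P(dy)$ and escape probability $1-w(x)$. It has finite distortion, and it is admissible because $h$ is symmetric. Comparing it with $(P+\delta_*)/2$ gives

$$\text{cost}+s\,\mathbb E\rho\le\ln2+2\mathbb E[wf]+2\mathbb E[(1-w)\ln N]=\ln2+2\mathbb Ef .$$

As in (3), $2\mathbb Ef-sD\ge S^{[N^2]}(D)-\ln2$. Since $\mathbb Eh\le1$, (F1) and (F2) finish the proof. ∎

### C.2 (b): Euclidean space

Assume $R^{[T]}(D)>0$, and take $(s,u)$ from Lemma 2(ii). Let $\varphi$ be the density of $\xi\sim\mathcal N(0,\frac\eta sI_d)$, and let $\lambda=(s/\pi)^{d/2}$. Then $\sup\varphi=\lambda N^2/T$. Define

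$$p=P*\varphi+\lambda/T,\qquad\omega=(uP)*\varphi+\lambda .$$

These satisfy $1\le\omega/p\le T$ and $\sup\varphi/\inf p\le N^2$. Also $\int\omega(z)e^{-s\|z-y\|^2}dz\le3+1$ for every $y$. Put

$$b(x)=\mathbb E\ln\frac\omega p(x+\xi),\qquad h(x,x')=\int\frac{\varphi(z-x)\varphi(z-x')}{p(z)}\,dz\le N^2,$$

and
$$L=\frac1N\sum_ib(X_i)-sD-\eta d-\ln_+\hat h-C .$$

*Soundness.* Let $X\sim Q$, and let $Y$ have distortion at most $D$ and finite information. Let $Z=X+\xi$ with $\xi$ independent of $(X,Y)$, and let $q$ be the density of $Z$. Put $\kappa=\mathbb E\ln(q/p)(Z)$. Lemma 2(i), applied to $Z$ with the function $\omega/q\ge N^{-2}$, gives

$$I(X;Y)\ge I(Z;Y)\ge\mathbb E_Qb-\kappa-sD-\eta d-\ln4 .$$

Let $\Pi$ be the law of two inputs drawn independently given $Z$. Both its marginals are $Q$, and $h/\ell=\mathbb E[(q/p)(Z)\mid X,X']$. By Jensen's inequality, $\mathbb E_\Pi\ln(h/\ell)\ge\kappa$. By Lemma 4 and (F1), $L$ is licensed.

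*Tightness.* Under $P$, we have $\mathbb Eh=\int(P*\varphi)^2/p\le1$. The ratio $\omega/p$ at $z$ is a weighted average of $\mathbb E[u(X)\mid Z=z]$ and $T$, so it is at least the former. By Jensen's inequality, $\mathbb E_Pb\ge\mathbb E\ln u$. Apply (F1) and (F2). ∎

### C.3 (c): a metric witness

Let $P$ be uniform on a set $\Omega$ of $N^4$ points. For each non-empty $A\subseteq\Omega$ with $|A|\le N^2$, add a point $y_A$ at distance 1 from the members of $A$. Put all other distinct pairs at distance 2. This is a metric, because all non-zero distances lie in $\{1,2\}$.

Let $Q$ be the empirical law of $N^2$ draws from $P$, with support $A$. The constant output $y_A$ shows that $R(Q,1)=0$. The bound on total variation in Appendix A.2 and Lemma 1 give $\mathrm{Cert}_NR(1)=0$.

Now take $u\equiv N^2$ and $s=\ln N$. Every $y$ is at distance below 2 from at most $N^2$ points of $\Omega$. Hence $c(u,s)\le N^2(N^{-2}+N^{-2})=2$. Lemma 2(i) gives $R^{[N^2]}(D)\ge(2-D)\ln N-\ln2$. ∎

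## D Proofs for Theorem 4

### D.1 (a): the factor two suffices

We prove the claim with $2\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1$. Let $\kappa=\delta\varepsilon^2/512$ and

$$r(x)=\inf\{t:P(\rho(x,\cdot)\le t)\ge\kappa/M\}\le4 .$$

A codebook of $CM$ draws from $P$ contains no word with $\rho(x,\cdot)\le r(x)$ with probability at most $e^{-\kappa C}$. So $\Delta(CM)\le\mathbb E_Pr+4e^{-\kappa C}$.

Call a pair *close* if $\rho(x,x')<\max\{r(x),r(x')\}$. If the fraction of close pairs in the sample is below $\varepsilon^2/(128M)$, report

$$L=\frac1{2N}\sum_ir(X_i)-\frac34\varepsilon .$$

Otherwise report $L=0$. For large $C$ and any source, the sample mean of $r$ is within $\varepsilon/2$ of its expectation with probability at least $1-\delta/2$.

*Tightness.* Under $P$, a pair is close with probability at most $2\kappa/M$. By Markov's inequality, the first branch is taken with probability at least $1-\delta/2$. So with probability at least $1-\delta$, and for large $C$,
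$$L\ge\tfrac12\mathbb E_Pr-\varepsilon\ge\tfrac12\Delta(CM)-2\varepsilon .$$

*Soundness.* If $\mathbb E_Qr\le2\Delta(Q,M)+\varepsilon$, the bound on the sample mean gives $L\le\Delta(Q,M)$.

Otherwise choose an $M$-word codebook whose error $\Delta'$ satisfies $\mathbb E_Qr>2\Delta'+\varepsilon$. Draw a Voronoi cell according to its mass, and draw $X,X'$ independently within it. By (1), $\mathbb E[r(X)-\rho(X,X')]>\varepsilon$. So this pair is close with probability at least $\varepsilon/4$.

Cells of mass below $\varepsilon/(8M)$ have total mass at most $\varepsilon/8$. Call the others *heavy*. Let $g(x,x')=1/Q(V)$ if the pair is close and lies in one heavy cell $V$, and let $g=0$ otherwise. Then

$$\mathbb E_{Q^2}g\ge\varepsilon/8,\qquad g_1\le1,\qquad g\le8M/\varepsilon .$$

By Lemma 3, $\hat g\ge\varepsilon/16$ with probability at least $1-\delta$ once $N\ge C\sqrt M$. The fraction of close pairs is then at least $\varepsilon^2/(128M)$, and $L=0$. ∎

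### D.2 (b): no smaller factor suffices

Let
$$\psi(t)=\sum_{j\ge1}\frac{t^j}{2j(2j-1)}.$$
This is the divergence of a random sign with squared mean $t$ from a fair sign. It is convex and increasing.

Choose $\theta\in(0,1)$ with $1+\theta>c$. Then choose $t\in(\theta^2,1)$ with $(1-t)/c>1-\theta$. Put

$$b=\tfrac13\bigl(\psi(t)-\psi(\theta^2)\bigr),\qquad m=\bigl\lceil e^{d(\psi(\theta^2)+2b)}\bigr\rceil,\qquad M=m^5 .$$

Let $U$ be uniform on $\{\pm d^{-1/2}\}^d$. The source $P$ is the law of $(2e_J,V)$, where the $e_j$ are orthonormal, the *block* $J$ is uniform on $m^4$ values, and $V\sim U$ is independent of $J$. Dividing by $\sqrt5$ puts it in the unit ball and divides all errors by 5. Limits below are as $d\to\infty$, with $\varepsilon>0$ fixed and small enough.

*The source has no good codebook.* Let $\Sigma$ be a non-empty set of cube points within squared distance $1-t$ of some point, and let $\bar v$ be its mean. Its variance $1-\|\bar v\|^2$ is at most $1-t$. Subadditivity of entropy and convexity of $\psi$ give

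$$-\ln U(\Sigma)\ge\sum_i\psi(d\bar v_i^2)\ge d\,\psi(t).$$

A codeword is within squared distance $1-t$ of points in at most one block. So $\lfloor M^{1+\varepsilon}\rfloor$ codewords cover, at that distance, a mass of at most $m^{1+5\varepsilon}e^{-d\psi(t)}\to0$. Hence $\Delta(\lfloor M^{1+\varepsilon}\rfloor)\ge1-t-o(1)$.

*The twin has one.* In each block, draw $m$ centres independently from $U$. A sample from $Q$ picks a uniform block and a uniform centre $w$ in it. It then flips the coordinates of $w$ independently, so that $\mathbb E[V\mid w]=\sqrt\theta\,w$. The $M$ codewords $(2e_j,\sqrt\theta\,w)$ give $\Delta(Q,M)\le1-\theta$.

*The sample cannot tell them apart.* The block labels have the same law under $P^N$ and $\mathbb EQ^N$. Some block is hit three times with probability at most $N^3/m^8\le m^{15\varepsilon-1/2}\to0$. Condition on labels with no such block, and let $n$ blocks be hit twice.

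Different blocks are independent. A block hit once shows the law $U$ in both models. A block hit twice shows $U^2$ under $P$. Under the twin it shows $(1-\frac1m)U^2+\frac1m\Pi$, where $\Pi$ has independent coordinate pairs with correlation $\theta$.

Under $\Pi$, $\ln(d\Pi/dU^2)$ is a sum of $d$ bounded independent terms with mean $\psi(\theta^2)$. By Hoeffding's inequality it exceeds $d(\psi(\theta^2)+b)$ with probability at most $e^{-b'd}$, for some $b'=b'(\theta,b)>0$. Let $\Pi'$ be $\Pi$ conditioned on the complementary event. For large $d$, its density is at most $2me^{-bd}$. Therefore

$$\chi^2\Bigl((1-\tfrac1m)U^2+\tfrac1m\Pi'\,\Big\Vert\,U^2\Bigr)\le\frac{2e^{-bd}}m .$$

The triangle inequality, $\mathrm{KL}\le\chi^2$ and Pinsker's inequality bound the conditional total variation by

$$\frac{ne^{-b'd}}m+\sqrt{\frac{ne^{-bd}}m}.$$

Since $\mathbb En\le N^2/m^4\le m^{1+10\varepsilon}$, the mean of this bound tends to zero.

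Lemma 1 now gives $\mathrm{Cert}_N\Delta(M)\le1-\theta$ for large $d$. The claim follows after rescaling, once $5\varepsilon<(1-t)/c-(1-\theta)$. ∎

## E Proof of Corollary 1

**(a)** Combine Theorem 1(I) with (2) at $\theta=2$.

**(b)** For the upper bound, take $\theta=1/D$ in (2) and use $R(1)=0$. For the lower bound, run the protocol with $u\equiv N^2$ and $s=\ln N$. Then

$$\mathbb Eh=N^2(1+4s/d)^{-d/2}\le e^{4s^2/d},$$

and (F2) gives $L_2\ge2(1-D)\ln N-4(\ln N)^2/d-C$.

**(c)** *Necessity.* Take $\theta=1+\sqrt\eta$ in (2), and use $R(\theta D)=R(D)-\frac d2\ln\theta$. With Theorem 1(I), this gives

$$2\ln N\ge R(D)+\frac{d\ln\theta}{2(\theta-1)}-\frac{\theta\,(\eta d+\ln2)}{\theta-1}.$$

For $d\ge1/\eta$, the right side is at least $R(D)+\frac d2(1-\frac12\sqrt\eta)-4\sqrt\eta\,d$.

*Sufficiency.* Let $T=N^2\eta^{d/2}$, which is at least $e^{R(D)+d/2}$ by assumption. Take

$$s=\frac d{2D},\qquad u(x)=\min\bigl\{T,\ e^{R(D)+d\|x\|^2/2}\bigr\}.$$

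The product of $u$ and the density of $P$ is at most $(s/\pi)^{d/2}$, so $c(u,s)\le1$. Since $\|X\|^2$ has mean 1 and variance $2/d$, we have $\mathbb E\ln u\ge R(D)+\frac d2-\sqrt d$. Lemma 2(i) gives $R^{[T]}(D)\ge R(D)-\sqrt d$. Theorem 3(b), applied with $\eta/2$, then gives

$$\mathrm{Cert}_NR(D)\ge R(D)-\tfrac12\eta d-\sqrt d-C .$$

This is at least $R(D)-\eta d$ for $d\ge d_0(\eta,\delta)$. ∎
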